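# Short Proofs for Approximating a Collection of Frequent Sets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A large collection of frequent sets can be summarized by $k$ sets whose subsets cover as much of it as possible. Afrati, Gionis, and Mannila proved two main guarantees for this problem. If the whole collection is given, and each summarizing set must have false-positive ratio below a threshold $\alpha\le 1$, a $(1-1/e)$-approximation can be found in polynomial time. If only the border is given, and the summarizing sets must belong to the collection, a randomized polynomial-time algorithm achieves $1-1/e-\epsilon$ with high probability.

We derive both guarantees, the second with $\epsilon=0$, from one observation: a solution that misses the ratio $1-1/e$ contains a step at which another set is better by a definite margin. The first proof needs no monotonicity lemma and no levelwise search. The second needs no importance sampling, no accuracy guarantee for an estimator, and no accumulation of errors over the greedy steps. The guarantees are known, and the sampling algorithm is essentially one of Fu. Our contribution is the shorter analysis.

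**Keywords:** frequent itemsets, maximum coverage, greedy algorithms, sampling

## 1. INTRODUCTION

Frequent-set mining often returns more sets than anyone can read. Afrati, Gionis, and Mannila [1] proposed reporting only $k$ sets, each standing for all of its subsets. For example, the collection with maximal sets $ABC$, $ABD$, and $EF$ has 15 members. The two sets $ABC$ and $ABD$ cover 12 of them. The two sets $ABCD$ and $EF$ cover all 15, at the cost of four false positives. In this paper we give short proofs of the approximation theorems of [1].

We first fix the notation. Let $U$ be a set of $N$ items, and write $\mathcal P(S)$ for the powerset of $S$. Throughout, $\mathcal D\subseteq\mathcal P(U)$ is nonempty and *downwards closed*: it contains every subset of each of its members. Its maximal members form the *border* $\mathcal B_+(\mathcal D)$. Sets $S_1,\dots,S_k$, not necessarily distinct, are *spanners* of the collection $\mathcal A=\mathcal P(S_1)\cup\dots\cup\mathcal P(S_k)$. Their *coverage* is $|\mathcal A\cap\mathcal D|$.

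**Problem 1.** *For a collection $\mathcal D$, a nonempty collection of candidates $\mathcal C\subseteq\mathcal P(U)$, and an integer $k\ge1$, choose $S_1,\dots,S_k\in\mathcal C$ with maximum coverage.*

We denote the maximum by $T$. Since $\emptyset\in\mathcal D$, we have $T\ge1$. We prove the following.

- If $\mathcal D$ is given in full, coverage $(1-1/e)T$ can be reached in deterministic polynomial time. The candidates may be the members of $\mathcal D$, or all sets with false-positive ratio below $\alpha$, where $0<\alpha\le1$. These are Theorems 1 and 3 of [1].
- If only the border is given and the candidates are the members of $\mathcal D$, coverage $(1-1/e)T$ can be reached with probability at least $1-\delta$, in time polynomial in the input size and $\log(1/\delta)$. This gives Theorem 4 of [1] for every $\epsilon>0$ at once.

The second statement also follows from a theorem of Fu [3], which is the closest earlier work. The only outside result used in our proofs is Hoeffding's inequality.

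Section 2 specifies the two forms of input, and Sections 3 and 4 treat them in turn. Section 5 compares the proofs with earlier ones, and Section 6 concludes.

## 2. TWO FORMS OF INPUT

**Collection.** All members of $\mathcal D$ are listed, so an algorithm may scan $\mathcal D$. The candidates are either $\mathcal D$ or

$$\mathcal D_\alpha=\{S\subseteq U\mid f_+(S)<\alpha\},\qquad\text{where}\quad f_+(S)=\frac{|\mathcal P(S)\setminus\mathcal D|}{|\mathcal P(S)\cap\mathcal D|}$$

is the *false-positive ratio* of $S$. The threshold $\alpha$ is a given positive rational number. The collection $\mathcal D_\alpha$ contains $\mathcal D$ and is not part of the input.

**Border.** Only the $m$ sets of $\mathcal B_+(\mathcal D)$ are listed, and the spanners must belong to $\mathcal D$. Replacing a spanner by a border set that contains it cannot lower the coverage. We may therefore take $\mathcal C=\mathcal B_+(\mathcal D)$ without changing $T$.

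In both cases we assume $k\le|\mathcal C|$, since otherwise taking every candidate is optimal.

## 3. THE COLLECTION AS INPUT

### 3.1 Choosing spanners from a list

Given a sequence $S_1,\dots,S_k$, let $\mathcal A_j=\mathcal P(S_1)\cup\dots\cup\mathcal P(S_j)$, with $\mathcal A_0$ the empty collection. The *gain* of a set $S$ at step $j$ is

$$g_j(S)=|(\mathcal P(S)\cap\mathcal D)\setminus\mathcal A_{j-1}|.$$

Call the sequence *bad* if its coverage is less than $(1-1/e)T$. The next lemma is the classical greedy argument [8], stated in the contrapositive and with one more term of the exponential series kept. It concerns arbitrary sequences and mentions no algorithm.

**Lemma 1.** *For every bad sequence $S_1,\dots,S_k\in\mathcal C$ there are a step $j$ and a candidate $S\in\mathcal C$ such that*

$$g_j(S_j)<g_j(S)-\frac{T}{9k^2}.$$

*Proof.* Put $u_j=T-|\mathcal A_j\cap\mathcal D|$. Then $T=u_0\ge u_1\ge\dots\ge u_k>T/e$, so $u_j>e^{-1/k}u_{j-1}$ for some $j$. The $k$ spanners of an optimal solution together cover at least $u_{j-1}$ members of $\mathcal D\setminus\mathcal A_{j-1}$. Hence one of them, say $S$, has $g_j(S)\ge u_{j-1}/k$.

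For $0\le x\le1$ we have $e^{-x}\ge1-x+x^2/2-x^3/6\ge1-x+x^2/3$. Taking $x=1/k$ and using $u_{j-1}>T/3$, we obtain

$$g_j(S_j)=u_{j-1}-u_j<\frac{u_{j-1}}{k}-\frac{u_{j-1}}{3k^2}<g_j(S)-\frac{T}{9k^2}.\qquad\square$$

**Theorem 1.** *If $\mathcal D$ and $\mathcal C$ are both listed, then $k$ candidates with coverage at least $(1-1/e)T$ can be found in deterministic time polynomial in $|\mathcal D|$, $|\mathcal C|$, and $N$. In particular, this holds for $\mathcal C=\mathcal D$.*

*Proof.* At each step, compute every gain by a scan of $\mathcal D$ and choose a candidate of largest gain. By Lemma 1, the resulting sequence is not bad. $\square$

### 3.2 Allowing false positives

To apply Theorem 1 with $\mathcal C=\mathcal D_\alpha$, we need a list of $\mathcal D_\alpha$. A complementation argument is used in [1] to bound the length of this list. The same argument also produces the list.

**Theorem 2.** *Suppose that $\mathcal D$ is listed and that $\mathcal C=\mathcal D_\alpha$, where $0<\alpha\le1$. Then $k$ candidates with coverage at least $(1-1/e)T$ can be found in deterministic polynomial time.*

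*Proof.* Let $S\in\mathcal D_\alpha$. Since $f_+(S)<1$, more than half of the subsets $X$ of $S$ satisfy $X\in\mathcal D$. By complementation, more than half satisfy $S\setminus X\in\mathcal D$. Some $X$ satisfies both, so $S$ is a union of two members of $\mathcal D$.

Form all of the at most $|\mathcal D|^2$ such unions. For each union $S$, compute $c=|\mathcal P(S)\cap\mathcal D|$ by a scan of $\mathcal D$, and keep $S$ if $2^{|S|}-c<\alpha c$. The sets kept are exactly those of $\mathcal D_\alpha$. Now apply Theorem 1. $\square$

## 4. THE BORDER AS INPUT

Now $\mathcal C=\mathcal B_+(\mathcal D)$ has $m$ members, and $\mathcal D$ may be too large to scan. We replace the gains by scores computed from a uniform sample.

**Algorithm.** Given $0<\delta<1$, draw

$$n=\left\lceil162\,k^4\ln(m^k/\delta)\right\rceil$$

independent uniform subsets $R_1,\dots,R_n$ of $U$. For $j=1,\dots,k$, let $S_j$ be a border set $B$ with the largest score $\sum_{i=1}^n h_j(B,R_i)$, where

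$$h_j(B,R)=\begin{cases}2^{|B|}&\text{if }R\cap B\text{ is contained in none of }S_1,\dots,S_{j-1},\\[2pt]0&\text{otherwise.}\end{cases}$$

To analyze the algorithm, we fix a bad sequence in advance and show that it is unlikely to be the output. We use Hoeffding's inequality [4, Theorem 2] in the following form.

**Fact 1.** *If $Y_1,\dots,Y_n$ are independent, take values in $[-1,1]$, and each has mean at most $-\eta<0$, then $\Pr\left[\sum_iY_i\ge0\right]\le e^{-n\eta^2/2}$.*

**Theorem 3.** *Suppose that only the border of $\mathcal D$ is listed and that the spanners must belong to $\mathcal D$. With probability at least $1-\delta$, the algorithm returns $k$ spanners with coverage at least $(1-1/e)T$. It runs in time $O(kmnN)$, which is polynomial in $m$, $N$, and $\log(1/\delta)$.*

*Proof.* Fix a bad sequence $S_1,\dots,S_k$ of border sets. Take $j$ and $S$ from Lemma 1, and define $g_j$ and $h_j$ from this sequence. None of these depends on the sample.

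Let $B$ be any border set. The set $R_i\cap B$ is uniform in $\mathcal P(B)\subseteq\mathcal D$, so $h_j(B,R_i)$ has mean $g_j(B)$. Also $0\le h_j(B,R_i)\le2^{|B|}\le T$, because $B$ alone covers $2^{|B|}$ members of $\mathcal D$. Thus the independent variables

$$Y_i=\frac{h_j(S_j,R_i)-h_j(S,R_i)}{T}$$

lie in $[-1,1]$, and by Lemma 1 each has mean less than $-1/(9k^2)$.

If the algorithm outputs the fixed sequence, then $S_j$ scores at least as high as $S$ at step $j$, that is, $\sum_iY_i\ge0$. By Fact 1, this has probability at most $e^{-n/(162k^4)}\le\delta/m^k$. There are at most $m^k$ bad sequences, so the output is bad with probability at most $\delta$.

For the running time, store one bit for each pair $(B,i)$, recording whether $R_i\cap B$ is still uncovered. Each of the $k\le m$ steps computes the scores from these $mn$ bits and then updates each bit with one subset test. $\square$

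## 5. RELATED WORK

The problem and the complementation argument in Theorem 2 are due to Afrati, Gionis, and Mannila [1]. They also prove that $\mathcal D_\alpha$ is downwards closed, by comparing four parts of a powerset, and they use this to generate $\mathcal D_\alpha$ level by level. Filtering the pairwise unions makes both steps unnecessary. For the border case, they estimate the size of each union of powersets by importance sampling with canonical representatives (see Karp, Luby, and Madras [5]), and they run the greedy algorithm on these estimates.

Sampling the gain directly is a known alternative. Krause and Guestrin [6] combine sampled gains with a greedy analysis that tolerates additive errors. Bringmann and Friedrich [2] estimate the uncovered part of a box by sampling inside it. Fu [3, Corollary 10] obtains the ratio $1-1/e$ for any sets that support size, sampling, and membership queries, and he also gives a version with a single round of sampling. The algorithm of Section 4 is essentially his, specialized to powersets and with one sample shared by all candidates. He also uses the room between $(1-1/k)^k$ and $1/e$ to remove $\epsilon$, and this room is the source of the margin in Lemma 1. The union bound over all choices of $k$ sets is standard; see, for example, McGregor and Vu [7].

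Our proof differs from Fu's in the analysis. Part of the length of his comes from allowing biased samples and approximate sizes, and from estimating the final coverage. With those features removed, four stages remain:

1. a two-sided accuracy bound for each estimated gain (his Lemma 12);
2. a proof that accurate estimates lead to a nearly best choice (in his Lemma 17);
3. an induction that carries the errors through the greedy steps (his Lemma 15);
4. a choice of accuracy that absorbs the accumulated error into the ratio.

Here these are replaced by Lemma 1 and a one-sided bound on a single comparison. The proof has no accuracy parameter, and the same lemma gives the deterministic theorems.

## 6. CONCLUDING REMARKS

We have derived the approximation theorems of [1] from the fact that every bad solution has a step at which it loses by a margin of $T/(9k^2)$. With exact gains, the greedy algorithm never takes such a step. With sampled gains, it takes a prescribed one so rarely that we can sum over all bad solutions.

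We chose the sample size to keep the proof short and did not try to minimize it. Two questions lie outside both the theorems of [1] and the present argument. One is whether the border case has a deterministic polynomial-time algorithm with the same ratio. The other is whether the candidates $\mathcal D_\alpha$ can be handled in polynomial time when only the border is given.

## 7. REFERENCES

[1] Foto Afrati, Aristides Gionis, and Heikki Mannila. Approximating a collection of frequent sets. In *Proceedings of the ACM SIGKDD International Conference on Knowledge Discovery and Data Mining*, pages 12–19, 2004.

[2] Karl Bringmann and Tobias Friedrich. Approximating the least hypervolume contributor: NP-hard in general, but fast in practice. arXiv:0812.2636.

[3] Bin Fu. Partial sublinear time approximation and inapproximation for maximum coverage. arXiv:1604.01421.

[4] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

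[5] Richard M. Karp, Michael Luby, and Neal Madras. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms*, 10(3):429–448, 1989.

[6] Andreas Krause and Carlos Guestrin. Near-optimal nonmyopic value of information in graphical models. In *Proceedings of the Conference on Uncertainty in Artificial Intelligence*, 2005. arXiv:1207.1394.

[7] Andrew McGregor and Hoa T. Vu. Better streaming algorithms for the maximum coverage problem. arXiv:1610.06199.

[8] George L. Nemhauser, Laurence A. Wolsey, and Marshall L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14:265–294, 1978.
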